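# Conditional Hardness of Bounding the Moments for an Ensemble of Random Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract** Dhurandhar gave efficiently computable upper bounds on the moments of the generalization error of an ensemble of random decision trees, and asked how to tighten them efficiently. We prove limits on the worst-case ratio between any such bound and the true moment. Consider two classes, an odd number $T$ of trees, and $q$ possible paths per input. Twice the expected error of one tree is within a factor $2q^{(T-1)/2}$ of the expected error of the ensemble. Assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, this exponent is optimal at every fixed height: no bound computable in time polynomial in the dataset, the sample size, $q$ and $T$ is within $q^{(1/2-\varepsilon)T}$. Dhurandhar's analysis also allows time polynomial in the full contingency table. Even then, a factor $2^{\Omega(T)}$ is unavoidable unless $\mathrm P=\mathrm{NP}$, and the same holds for approximating his bound with the best set of samples. The hard instances have exponentially small errors, so the results concern relative accuracy only.

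**Keywords** random decision trees, moments, hardness of approximation

## 1 Introduction

An ensemble of random decision trees [8] chooses its splits without looking at the data and classifies by majority vote. For a single tree, Dhurandhar and Dobra [7] derived exact expressions for the moments of the generalization error over all training samples of size $N$. Dhurandhar [6] observed that extending them to $T$ trees costs a factor $q^T$, where $q$ is the number of paths an input can follow. He gave instead an efficient upper bound, which in his experiments was tighter than Breiman's [3]. The bound depends on a chosen set of training samples. He left open whether the best set can be found efficiently, and whether tighter bounds can be obtained in a scalable way.

Other work bounds the error of a trained ensemble. The classical bound is twice the average error of its members, and second-order bounds use pairs of members [13]. Lorenzen, Igel and Seldin [10] found that on standard random forests, bounds of the first kind outperformed the correlation-based bounds they tested. None of this restricts what some other efficient bound might achieve. The closest hardness statement we know is by Chen et al. [4], who note that finding a few training points that reach many members of a bagged ensemble is an NP-hard covering problem. There the subsamples are given and the changes are adversarial. Here the trees are uniformly random, the sample is i.i.d., and the test point comes from the training distribution. We know of no earlier hardness of approximation result for these moments.

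We prove three results, all for two classes and odd $T$.

First, the classical bound is within a factor $2q^{(T-1)/2}$ of the first moment. Under the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time bound improves the constant $1/2$ in this exponent, at any fixed height.

Second, we allow time polynomial in the number of possible inputs, as [6] does. Unless $\mathrm P=\mathrm{NP}$, neither the first moment nor the bound of [6] with the best set of samples can then be approximated within $2^{cT}$, for some $c>0$. This answers the question about the best set negatively in the worst case.

Third, under the Almost-Exponential Time Hypothesis of [12], the factor for the first moment in this second setting rises to $2^{T(\log q)^{1-\varepsilon}}$.

Section 2 fixes the model and states the published results we use. Section 3 gives the theorems and their derivations. Section 4 discusses what remains open.

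**Table 1** Main symbols.

| Symbol | Meaning |
|---|---|
| $d$, $v$ | Number of attributes, and of values per attribute |
| $h$, $q=\binom dh$ | Height of the trees, and number of paths per input |
| $T=2k-1$ | Number of trees |
| $D$, $N$ | Size of the dataset defining the distribution, and of the sample |
| $M_T$ | Expected generalization error of $T$ trees |
| $B(w)$ | Probability that a Binomial$(T,w)$ variable is at least $k$ |

## 2 Preliminaries

### 2.1 The Ensemble and Its First Moment

We use Algorithm 1 of [6] with classes $0$ and $1$. Each node tests a uniformly random attribute not used by its ancestors, down to height $h$. A leaf is labelled with the majority class of the sample points that reach it. Tied leaves, including empty ones, get the default class $0$.

For a fixed input $x$, the attributes tested by one tree form a uniformly random $h$-subset $P$ of $[d]$, which we call a *path*. The leaf of $x$ consists of the inputs that agree with $x$ on $P$. Given a sample $S$, let $W_{x,y}(S)$ be the fraction of paths on which this leaf is not labelled $y$. The trees are independent given $S$, so

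$$M_T=E[GE]=\sum_{x,y}\Pr[X=x,Y=y]\;E_S\,B(W_{x,y}(S)).\tag{1}$$

The function $B$ is increasing, and

$$w^k\le B(w)\le\min\{2w,(4w)^k\},\qquad B(w)\ge\binom Tk w^k(1-w)^{k-1}.\tag{2}$$

The two upper bounds are Markov's inequality and a union bound.

### 2.2 The Bound with the Best Set of Samples

Let $m_h(S)$ be the number of paths that classify $x$ into class $y$. Theorem 1 of [6], with its most favorable choice $\beta=\alpha$, states that for any set $\Sigma$ of samples with probability $\alpha$, the ensemble classifies $x$ into $y$ with probability at most

$$\alpha\max_{S\in\Sigma}B\big(m_h(S)/q\big)+1-\alpha.\tag{3}$$

We write $B^*(x,y)$ for the minimum of (3) over all $\Sigma$.

### 2.3 Measures of Efficiency

An instance consists of $N$, $h$, $T$ and a dataset of $D$ labelled records, with repetitions allowed. The underlying distribution is uniform on the records, as in the bootstrap experiments of [6].

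*Polynomial time* means polynomial in $D,d,q,N,T$. *Table-polynomial time* means polynomial in these and in $v^d$. The running time stated in [6] is table-polynomial.

An algorithm *bounds $M$ within a factor $\phi$* if it returns $\widehat M$ with $M\le\widehat M\le\phi M$. A randomized algorithm must succeed with probability at least $2/3$.

### 2.4 Known Hardness Results

For a vertex set $U$ in a regular graph on $n$ vertices, put $\mu(U)=|U|/n$. Let $\omega(U)$ be the probability that a uniform vertex and a random neighbor of it both lie in $U$.

The Small-Set Expansion Hypothesis (SSEH) [15] asserts that for every $\eta>0$ there is a $\delta>0$ for which the following is NP-hard: distinguish graphs where some set of measure $\delta$ has $\omega\ge(1-\eta)\delta$ from graphs where all such sets have $\omega\le\eta\delta$. We use a consequence due to Raghavendra, Steurer and Tulsiani.

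**Fact 1** ([16, Theorem 3.5], as formulated in [1, Conjecture 2.19]) *Assume SSEH. There is a constant $b>0$ such that for every integer $Q\ge2$ and every $\gamma>0$, it is NP-hard to distinguish the following cases for a regular graph.*

- *Yes: some $V_0$ has $\mu(V_0)=1/Q$ and $\omega(V_0)\ge 1/(2Q)$.*
- *No: every $U$ has $\omega(U)\le\mu(U)^{1+b}+\gamma$.*

The cited formulation has a further parameter $\nu>0$. Its two conditions are $\omega(V_0)\ge(1-2\nu)/Q$ and $\omega(U)\le\Gamma_{1-\nu/2}(\mu(U))+\gamma$, where $\Gamma_\rho(\mu)$ is the Gaussian noise stability of a half-line of measure $\mu$. Fact 1 follows by fixing $\nu\le1/4$ and applying the hypercontractive inequality $\Gamma_\rho(\mu)\le\mu^{2/(1+\rho)}$ [14].

**Fact 2** ([5]) *There is a constant $\delta\in(0,1)$ such that, given a 3-regular graph and an integer $s$, it is NP-hard to distinguish independence number at least $s$ (Yes) from independence number at most $(1-\delta)s$ (No).*

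The Almost-Exponential Time Hypothesis (Almost-ETH) asserts that 3SAT on $n$ variables has no $O(2^{n^{1-\gamma}})$-time algorithm for any $\gamma>0$.

**Fact 3** ([12, Theorem 1]) *Assume Almost-ETH and fix $\varepsilon\in(0,1)$. Given an $n$-vertex graph and an integer $s$, no polynomial-time algorithm distinguishes the existence of an $s$-clique (Yes) from the case that every $s$-vertex subgraph has edge density at most $2^{-(\log n)^{1-\varepsilon}}$ (No).*

## 3 Limits on Bounds for an Ensemble of Random Decision Trees

### 3.1 A Straightforward Bound

**Proposition 1** *For two classes and odd $T$, the number $2M_1$ is computable in polynomial time and satisfies*
$$M_T\le 2M_1\le 2q^{(T-1)/2}M_T.$$

*Proof* A fraction $W$ of the paths is either $0$ or at least $1/q$. Hence (2) gives $B(W)\le2W\le2q^{k-1}W^k\le2q^{k-1}B(W)$, and we substitute this in (1). As in [7], $M_1$ is an average over records and paths of the probability that one leaf is mislabelled. Each such probability is a trinomial sum with $O(N^2)$ terms. ∎

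The first inequality is the classical bound mentioned in the introduction. It ignores all interaction between the trees.

### 3.2 Main Results

The three theorems hold already for two classes, odd $T$, ternary attributes, and labels that are a function of the input.

**Theorem 1** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix a height $h\ge1$ and $\varepsilon\in(0,1/4)$. No randomized polynomial-time algorithm distinguishes*
$$M_T\ge q^{-\varepsilon T}\qquad\text{from}\qquad M_T\le q^{-(1/2-\varepsilon)T},$$
*even when $N=D$ and $T\le q^\varepsilon$.*

**Corollary 1** *Under the same assumptions, fix $h\ge1$ and $c>0$. No randomized polynomial-time algorithm bounds $M_T$ within a factor $q^{(1/2-c)T}$, and none guarantees $M_T\le\widehat M\le M_T^{\,c}$.*

Indeed, for small enough $\varepsilon$, either guarantee gives $\widehat M<q^{-\varepsilon T}$ in the second case of Theorem 1.

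**Theorem 2** *There is a constant $c>0$ such that, unless $\mathrm P=\mathrm{NP}$, no deterministic table-polynomial-time algorithm does either of the following:*

*(a) bounds $M_T$ within a factor $2^{cT}$;*

*(b) given $x$ and $y$, bounds $B^*(x,y)$ within a factor $2^{cT}$.*

**Theorem 3** *Assume Almost-ETH and fix $\varepsilon\in(0,1)$. No deterministic table-polynomial-time algorithm bounds $M_T$ within a factor $2^{T(\log q)^{1-\varepsilon}}$.*

### 3.3 Derivation of the Lower Bounds

The derivation has three steps.

1. We add heavily repeated records to the dataset, so that the whole generalization error is governed by the leaves of one input.
2. We arrange that these leaves are mislabelled when prescribed records are missing from the sample, or present in it. The first moment then measures the best trade-off between the probability of such a sample and the number of paths it affects.
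3. We encode the problems of Section 2.4 in this trade-off.

**Isolating One Input:** The attributes take values in $\{*,0,1\}$, and $h<d$. For $A\subseteq[d]$, let $\langle A,y\rangle$ be the record of class $y$ with value $*$ on $A$ and value $y$ elsewhere.

The construction takes an integer $R\ge1$, a set of *live* paths, and a list of $C$ *core* records of this form. The core includes $x_*=\langle[d],0\rangle$ and excludes $\langle[d],1\rangle$, so the class is a function of the input. The *guards* are

- $\langle A,0\rangle$ and $\langle A,1\rangle$ for all $A$ with $|A|<h$;
- $\langle P,0\rangle$ for all paths $P$ that are not live.

The dataset consists of the core and $2R(C+3dT)$ copies of each guard. We add fewer than $R$ further copies of $\langle\emptyset,0\rangle$ so that $R$ divides $D$, and set $N=D/R$. Note that $N\ge2C$.

Call the leaf of $x_*$ on a path its *central leaf*. The record $\langle A,y\rangle$ lies in the central leaf of $P$ exactly when $P\subseteq A$. Let $F$ be the random set of live paths whose central leaf is labelled $1$. Let $a$ be the maximum of $\binom{|A|}h$ over core records $\langle A,1\rangle$.

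We will use one tail bound. If $\xi_1,\xi_2$ count the draws from two disjoint collections of $n_1$ and $n_2$ records, then

$$\Pr[\xi_1\ge\xi_2]\le E\,2^{\xi_1-\xi_2}=\Big(1+\frac{n_1-n_2/2}{D}\Big)^N\le e^{(n_1-n_2/2)/R}.\tag{4}$$

**Lemma 1** *Except with probability $q^{-T}$, the paths that classify $x_*$ into class $1$ are exactly those in $F$. Moreover,*
$$\tfrac1D\,E\,B(|F|/q)\le M_T\le E\,B(|F|/q)+B(a/q)+q^{-T}.$$

*Proof* The lower bound follows from the term of $x_*$ in (1).

Let $\mathcal G$ be the event that each guard is drawn more often than all core records together. There are at most $2^{d+1}$ guards. By (4), $\mathcal G$ fails with probability at most $2^{d+1}e^{-3dT}\le2^{-dT}\le q^{-T}$.

Suppose $\mathcal G$ holds, and consider a record $\langle A,y\rangle$ and a path $P$. If $P\not\subseteq A$, the path tests an attribute on which the record has value $y$. Its leaf therefore contains only records of class $y$. One of them is the guard $\langle A\cap P,y\rangle$, which was drawn, so the label is correct.

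If $P\subseteq A$ and $P$ is not live, the leaf is central. All its class $1$ records belong to the core, and the guard $\langle P,0\rangle$ outvotes them.

Thus a class $0$ record is misclassified only on paths in $F$, and a class $1$ record is misclassified on at most $a$ paths. Now apply (1). ∎

**Encoding a Set System:** Given the live paths, sets $A_j\subseteq[d]$ for $j\in J$, and an integer $\lambda\ge1$, take $R=1$. Let the core consist of $x_*$, $\lambda$ copies of each $\langle A_j,0\rangle$, and one copy of $\langle P,1\rangle$ for each live $P$.

Put $J_P=\{j:P\subseteq A_j\}$. For $U\subseteq J$, let $L(U)$ be the number of live paths with $J_P\subseteq U$, and define

$$\Psi(\theta)=\max_{U\subseteq J}\frac{L(U)}q\,e^{-\theta\lambda|U|/k}.$$

**Lemma 2** *If $k\ge|J|$, then*
$$\frac1{e^2D}\Big(\frac{\Psi(2)}2\Big)^k\le M_T\le\Big(22\,\Psi(1/2)+\frac5q\Big)^k.$$

*Proof* The central leaf of a live $P$ contains exactly $x_*$, the record $\langle P,1\rangle$, and the records indexed by $J_P$.

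For the lower bound, fix $U$. Let $\mathcal A$ be the event that neither $x_*$ nor any record indexed by $U$ is drawn. These records make up at most half the dataset, and $N=D$. Since $1-z\ge e^{-2z}$ on $[0,1/2]$, we have $\Pr[\mathcal A]\ge e^{-2(\lambda|U|+1)}$.

Given $\mathcal A$, each $\langle P,1\rangle$ is drawn with probability at least $1-(1-1/D)^D\ge1/2$. If it is drawn and $J_P\subseteq U$, then $P\in F$. By (2) and Jensen's inequality,
$$E[B(|F|/q)\mid\mathcal A]\ge\big(L(U)/2q\big)^k.$$
Apply Lemma 1 and maximize over $U$.

For the upper bound, expand
$$E|F|^k=\sum_{P_1,\dots,P_k\text{ live}}\Pr[P_1,\dots,P_k\in F].$$
Fix a tuple and let $U=\bigcup_iJ_{P_i}$. If $P_i\in F$, then $\langle P_i,1\rangle$ is drawn at least as often as the records indexed by $J_{P_i}$ together. Summing over the distinct $P_i$ shows that a fixed collection of at most $k$ records is drawn at least as often as the $\lambda|U|$ records indexed by $U$. By (4), this has probability at most $e^{k-\lambda|U|/2}$.

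Each $U$ arises from at most $L(U)^k$ tuples, and there are at most $2^k$ sets $U$. Hence
$$E\,B(|F|/q)\le(4/q)^kE|F|^k\le\big(8e\,\Psi(1/2)\big)^k.$$
Here $a=1$, so the other terms in Lemma 1 total at most $(5/q)^k$. Finally, $8e<22$. ∎

**A Gap for Random Walks:** We need a set system in which, in the Yes case, a small set contains many members, while in the No case even much larger sets contain almost none. Manurangsi [11, Lemma 4] derived a related gap from SSEH for sets of measure $1/2$. We need two different sizes, and obtain them from Fact 1.

Given an integer $K\ge1$, choose $Q$ so large that $\sqrt Q\ge6K$ and $\eta=Q^{-b/2}$ satisfies $5\sqrt\eta\le16^{-K}$. Then choose $t\ge2$ with $2^t\ge4Q$, and put $\gamma=\eta(8\eta)^{t/2}/(t+1)$.

**Lemma 3** *Consider a $t$-step random walk from a uniform vertex of a graph from Fact 1. In the Yes case, it lies entirely in $V_0$ with probability at least $16^{-t}$. In the No case, for each $U$ with $\mu(U)\le Q^{-1/2}$, it lies entirely in $U$ with probability at most $16^{-Kt}$.*

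*Proof* In the Yes case, start from $V_0$ and repeatedly delete a vertex whose probability of stepping into the current set is below $1/8$. Each deletion lowers $\omega$ by at most $1/(4n)$. The remaining set thus has $\mu\ge\omega\ge1/(4Q)$. The walk lies in it with probability at least $8^{-t}/(4Q)\ge16^{-t}$.

In the No case, start from $U$ and repeatedly delete a vertex whose probability of stepping into the current set is at most $2\eta$. The remaining set $Z$ satisfies
$$2\eta\mu(Z)\le\omega(Z)\le\eta\mu(Z)+\gamma.$$
So $\mu(Z)\le\gamma/\eta$, and the walk meets $Z$ with probability at most $(t+1)\gamma/\eta=(8\eta)^{t/2}$.

Call a step $u\to u'$ *forward* if both vertices were deleted and $u'$ was deleted no earlier than $u$. From any vertex, the next step is forward with probability at most $2\eta$. If the walk lies in $U\setminus Z$, then it or its reversal has at least $t/2$ forward steps. The reversal has the same distribution as the walk. A union bound over the positions of these steps gives probability at most $2\cdot2^t(2\eta)^{t/2}$.

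The total is at most $3(8\eta)^{t/2}\le(5\sqrt\eta)^t\le16^{-Kt}$. ∎

**Proof of Theorem 1:** Take $K\ge3/\varepsilon$ and a graph from Fact 1 with vertex set $V$, where $n=|V|$ is large.

We first amplify Lemma 3 by the randomized product of Berman and Schnitger [2], which is also used in [11]. Let $r$ be least with $m=16^{rt}\ge n$, so that $m=O(n)$. Draw $H=m^{K+1}$ independent sets $E_1,\dots,E_H$, each the set of vertices visited by $r$ independent walks. Let $f(U)$ be the fraction of these sets contained in $U$. With probability $1-o(1)$:

- in the Yes case, $f(V_0)\ge1/(2m)$;
- in the No case, $f(U)\le6m^{-K}$ whenever $\mu(U)\le Q^{-1/2}$.

The first claim is Chernoff's bound for a count with mean at least $m^K$. For the second, each count has mean at most $m$, so it reaches $6m$ with probability at most $2^{-6m}$. There are at most $2^m$ sets $U$.

Now take the attributes $[H]\times[h]$, viewed as $h$ groups of size $H$. A path is live if it has one attribute in each group. Note that $H^h\le q\le(eH)^h$. Let $J=V\times[h]$. The set $A_{(u,g)}$ contains all attributes outside group $g$, together with those $(i,g)$ for which $u\in E_i$. Set $k=hn=|J|$ and $\lambda=hQrt$. Since $h$ is fixed, $q$ and $D$ are polynomial in $n$.

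The live path with attributes $(i_g,g)$, $g\in[h]$, has $J_P=\bigcup_gE_{i_g}\times\{g\}$. The maximum defining $\Psi$ therefore factors over the groups:
$$\Psi(\theta)=\frac{H^h}q\Big(\max_{U\subseteq V}f(U)\,e^{-\theta Qrt\,\mu(U)}\Big)^h.$$

In the Yes case, take $U=V_0$. Since $e^{-2rt}\ge1/m$, we get $\Psi(2)\ge(2em^2)^{-h}$.

In the No case, a set with $\mu(U)>Q^{-1/2}$ has $e^{-Qrt\mu(U)/2}\le e^{-3Krt}\le m^{-K}$. Together with the bound on $f$ for smaller sets, this gives $\Psi(1/2)\le(6m^{-K})^h$.

For large $n$ we have $m^{(K+1)h}\le q\le m^{(K+2)h}$, and Lemma 2 yields
$$\text{Yes: }\ M_T\ge m^{-3hk}\ge q^{-\varepsilon k},\qquad\text{No: }\ M_T\le m^{-(K-1)hk}\le q^{-(1-\varepsilon)k}.$$
As $T/2\le k\le T$, these imply the two cases of the theorem. Also $N=D$ and $T<2hn\le m^3\le q^\varepsilon$. An algorithm distinguishing the cases would thus give $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

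The remaining proofs use only $O(\log n)$ attributes, so that the full table has polynomial size.

**Proof of Theorem 2:** Take an instance of Fact 2 with $n$ vertices, $n$ large. We may assume $n/4\le s\le n/2$, since the independence number of a 3-regular graph lies in this range.

*The instance.* We represent edges by codewords, in the manner of Kautz and Singleton [9]. Let $h=\lceil\log_{16}n\rceil$, and consider words of length $h$ over $2^{18}$ letters. A given word agrees in at least $h/3$ positions with at most a fraction $2^h2^{-6h}=32^{-h}$ of all words. Greedy selection therefore finds $32^h\ge2n$ words that pairwise agree in fewer than $h/3$ positions.

Take the attributes $[h]\times[2^{18}]$, so that each word is a path. Assign a distinct selected word $P_f$ to each edge $f$, and declare these paths live. For a vertex $u$, let $A_u$ be the union of the paths of its three edges. By the agreement bound, $P_f\subseteq A_u$ exactly when $u\in f$.

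The core consists of $x_*$ and one record $\langle A_u,1\rangle$ for each vertex. Then $a\le8^h=O(n^{3/4})$ and $q\ge2^{18h}\ge n^4$. Put
$$w=3s/q,\qquad R=\lfloor1/(16w)\rfloor,\qquad\rho=1/R.$$
Thus $w=O(n^{-3})$ and $16w\le\rho\le32w$. Below we choose $k$ between $s$ and $O(n\log n)$, so $3^d$, $q$ and $D$ are polynomial in $n$. By (2),
$$B(w)\ge2^{-o(k)}(4w)^k.$$

*The Yes case.* Fix an independent set of size $s$. It touches $3s$ edges. The only class $0$ record in a live central leaf is $x_*$. So if each of the $s$ vertex records is drawn exactly once and $x_*$ is not drawn, then $|F|\ge3s$. Since $N\ge2s$,
$$\Pr[|F|/q\ge w]\ge\frac{N!}{(N-s)!\,D^s}\Big(1-\frac{s+1}D\Big)^{N}\ge\Big(\frac\rho2\Big)^s\big(1-(s+1)\rho\big)\ge\Big(\frac\rho4\Big)^s.\tag{5}$$

*The No case.* Let $I$ be the set of vertices whose records are drawn, and write $|I|=zs$ with $0\le z\le4$. Empty leaves are labelled $0$, so every edge whose path lies in $F$ touches $I$.

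Deleting one endpoint of each edge inside $I$ leaves an independent set. Hence $I$ spans at least $(z-1+\delta)s$ edges. The number of edges touching $I$ is $3|I|$ minus the number it spans, so
$$|F|/q\le w\varphi(z),\qquad\varphi(z)=z-\tfrac13\max\{0,z-1+\delta\}.\tag{6}$$
A union bound over positions in the sample also gives $\Pr[I=U]\le\rho^{|U|}$ for every $U$.

*Part (a).* Take $k=\lceil s\ln R\rceil$. Then $n=o(k)$ and $e^{-k}\le\rho^s\le e^{1-k}$. In the Yes case, Lemma 1 and (5) give
$$M_T\ge2^{-o(k)}(4w/e)^k.$$

Let $\kappa=\max_{0\le z\le4}\varphi(z)e^{-z}$. We have $\varphi(z)e^{-z}\le ze^{-z}\le1/e$. The second inequality is tight only at $z=1$, where the first is strict. So $0<\kappa<1/e$. In the No case, Lemma 1, (6) and $a/q=o(w)$ give
$$M_T\le2^ne^4(4w\kappa)^k+(4a/q)^k+q^{-T}\le2^{o(k)}(4w\kappa)^k.$$
The two cases differ by a factor $2^{\Omega(T)}$.

*Part (b).* Take $k=s$ and consider $B^*(x_*,1)$. In the Yes case, let $\Sigma$ be any set of samples. If it contains a sample with $|F|/q\ge w$, then (3) is at least $B(w)$. Otherwise (5) gives $1-\alpha\ge(4w)^k\ge B(w)$. Hence
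$$B^*(x_*,1)\ge2^{-o(k)}(4w)^k.$$

In the No case, put $z_0=1+\delta/4$. The function $\varphi$ is increasing, and $\varphi(z_0)=1-\delta/6$. Let $\Sigma$ consist of the samples with $|I|\le z_0s$ and $m_h(S)=|F|$. By Lemma 1 and $n\le4s$,
$$1-\alpha\le(16\rho^{z_0})^k+q^{-T}=(o(w))^k.$$
So (6) gives $B^*(x_*,1)\le2\big(4w(1-\delta/6)\big)^k$. Again the cases differ by a factor $2^{\Omega(T)}$.

For small enough $c$, an algorithm as in (a) or (b) would thus solve the problem of Fact 2 in polynomial time. ∎

**Proof of Theorem 3:** Apply Fact 3 with $\varepsilon/2$, and write $g=2^{(\log n)^{1-\varepsilon/2}}$. We may assume that $2\le s\le n$ and that the graph has an edge. In the No case this forces $g\le s^2$.

Let $\ell=\lceil\log_2n\rceil$. Take a left and a right group of $2\ell$ attributes each, and let $h=2\ell$. Name the vertices by distinct $\ell$-subsets of $[2\ell]$. For each ordered pair $(u,u')$ of adjacent vertices, declare live the path formed by the name of $u$ on the left and the name of $u'$ on the right.

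Let $J=V\times\{\text{left},\text{right}\}$. The set $A_{(u,\text{left})}$ consists of the name of $u$ on the left and the whole right group. Define $A_{(u,\text{right})}$ symmetrically. The path of $(u,u')$ then has $J_P=\{(u,\text{left}),(u',\text{right})\}$. Set $k=2ns$ and $\lambda=2n$, so that $\lambda/k=1/s$. Both $3^d$ and $D$ are polynomial in $n$.

In the Yes case, the two copies of a clique give $\Psi(2)\ge e^{-4}s(s-1)/q$.

In the No case, averaging shows that every subgraph on at least $s$ vertices has density at most $1/g$. Thus $L(U)\le\max\{s,|U|\}^2/g$. Since $\max\{1,z\}^2e^{-z/2}\le3$ for $z\ge0$, we get $\Psi(1/2)\le3s^2/(gq)$.

For large $n$, Lemma 2 gives
$$\text{Yes: }\ M_T\ge\Big(\frac{s^2}{500\,q}\Big)^k,\qquad\text{No: }\ M_T\le\Big(\frac{71s^2}{gq}\Big)^k.$$
As $\log q=O(\log n)$ and $T<2k$, the ratio exceeds $2^{T(\log q)^{1-\varepsilon}}$. ∎

### 3.4 Higher Moments

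Under a bootstrap distribution, the generalization error is a multiple of $1/D$ in $[0,1]$. Hence for every $j\ge1$,
$$D^{1-j}M_T\le E[GE^j]\le M_T.$$
In all three reductions $D=2^{o(T)}$. Theorem 1, Corollary 1, Theorem 2(a) and Theorem 3 therefore hold, under the same assumptions, for every fixed moment about zero. Proposition 1 extends with an extra factor $D^{j-1}$.

### 3.5 Practical Considerations

The errors in our instances are exponentially small, and some such restriction is necessary. Simulation estimates $M_T$ within an additive $\tau$, with constant confidence, from $O(\tau^{-2})$ trials. Analytic bounds are most needed where errors are too rare to simulate, and that is the regime the theorems address. They are worst-case statements with growing $T$ and large constants, and do not conflict with the experiments in [6].

The results also separate inequality (3) from the cost of optimizing it. Suppose an input is misclassified with probability $p$, and let $\Sigma$ contain the samples on which its conditional error probability is at most $\sqrt p$. By Markov's inequality, (3) is at most $2\sqrt p$. Averaging over inputs and using concavity, the best sets give an upper bound on $M_T$ that never exceeds $2\sqrt{M_T}$. Under the assumptions of Theorem 1, no polynomial-time method matches this guarantee, whether or not it is based on (3).

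## 4 Discussion

Under SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the optimal exponent of $q^T$ in the worst-case ratio of a polynomial-time bound is exactly $1/2$, for two classes and every fixed height. It is attained by analyzing a single tree. Assuming only $\mathrm P\ne\mathrm{NP}$, an exponential loss in $T$ remains even when the whole table may be processed, and the best set of samples in [6] cannot be exploited efficiently.

Three questions remain. We have not shown that SSEH can be removed from Theorem 1. In table-polynomial time, there is still a gap between the factor $2^{T(\log q)^{1-\varepsilon}}$ of Theorem 3 and the factor of Proposition 1. Finally, our instances have strongly dependent attributes, and it would be useful to know which natural classes of distributions admit efficient bounds with small relative error.
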